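# A Short Proof of Undecidability for Probabilistic Timed Automata with Clock-Dependent Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a clock-dependent probabilistic timed automaton, the probabilities of an edge vary with the values of the clocks. Sproston showed that comparing the maximum probability of reaching a location with a threshold is undecidable for automata with three or more clocks. We give a short proof of this theorem. The two counters of a machine are stored as the last two time delays, so that one module of two probabilistic edges simulates every instruction, zero tests included. The maximum probability is then given by an exact formula, which yields undecidability for both strict and non-strict thresholds. For non-strict thresholds, a variant of the module shows that two clocks suffice.

## 1 Introduction

Probabilistic timed automata [8] add random branching to timed automata [2], and so describe systems whose behaviour involves both deadlines and chance. In the clock-dependent probabilistic timed automata (cdPTAs) of Sproston [10], the branching probabilities are piecewise linear functions of the clocks. The main theorem of [10] is that, with at least three clocks, one cannot decide whether the maximum probability of reaching a target meets a threshold. The cases of one and two clocks were left there for future work. One-clock automata with affine dependencies and an initialisation condition were later shown to admit a polynomial-time algorithm [11].

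The proof in [10], which follows a reduction of Akshay et al. [1], simulates a two-counter machine by keeping each counter in a clock. The strategy guesses a new counter value by choosing a delay. With a fixed probability the guess is tested, and an error is penalised quadratically. Much of the construction is needed because clock values change as time passes. The idle counter must be preserved by loops that reset its clock modulo 1, the clocks must be realigned after an update, and time must be stopped during a test. Increments, decrements and zero tests each have their own module and their own calculation.

In this paper we store the counters as the *last two delays*. These are differences between clocks, and are unaffected by the passage of time. Simulating an instruction then consists of waiting once and resetting the oldest clock. The reset loops, the realignment and the stopping of time all disappear. So does the module for zero tests: in our encoding the wrong branch of a test asks for a negative delay, and is penalised like any other error.

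After recalling the model (in Section 2), we give the proof (in Section 3). Its only external ingredient is the undecidability of halting for two-counter machines. The proof determines the supremum over all strategies exactly, and so covers the comparison $>$ as well as the comparison $\geq$ used in [10]. We then reuse the module (in Section 4) to obtain undecidability with two clocks for the comparison $\geq$, a result that we have not found in the literature. Section 3 does not depend on this extension.

Several ingredients come from earlier work. The quadratic test and the geometric weighting of successive steps are those of [1,10]. Simulating machines by affine maps is classical [7], and clocks that exchange roles appear in [1,3]. For weighted timed games, the effect of small errors on the value is bounded in [4,6], and [6] compares a new delay with an old value held as a difference of clocks. Our contribution is the arrangement that reduces the whole simulation to one module and one estimate.

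## 2 Clock-Dependent Probabilistic Timed Automata

**Preliminaries.** We use the model of [10]. A *valuation* of a finite set $\mathcal X$ of clocks is a map $v:\mathcal X\to\mathbb R_{\geq0}$. A *clock constraint* is a conjunction of comparisons of single clocks with natural numbers.

**Automata and Strategies.** A *cdPTA* has finitely many locations, one of them initial, and a clock constraint for each location, called its *invariant*. It also has finitely many *probabilistic edges* $(l,g,\mathfrak p)$. Here $l$ is the source location and $g$ is a clock constraint, called the *guard*. For each valuation $v$ satisfying $g$, $\mathfrak p[v]$ is a distribution over *outcomes* $(X,l')$, where $X\subseteq\mathcal X$ and $l'$ is a location.

A run starts in the initial location with all clocks equal to 0, and alternates between two kinds of step:

- A *delay* adds the same amount $t\geq0$ to all clocks, subject to the invariant.
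- An *edge* step selects a probabilistic edge of the current location whose guard holds at the current valuation $v$. An outcome $(X,l')$ is drawn from $\mathfrak p[v]$, the clocks in $X$ are set to 0, and the run moves to $l'$.

A run that starts with an edge is regarded as starting with the delay 0. A *strategy* chooses the delays and edges. It may use the whole history, and may randomise by means of discrete distributions.

For a set $F$ of locations, $\mathbb P^{\max}(F)$ and $\mathbb P^{\min}(F)$ denote the supremum and infimum, over all strategies, of the probability of visiting $F$. Given a cdPTA, a set $F$, a rational $\lambda$ and a comparison ${\unrhd}\in\{\geq,>\}$, the *maximal reachability problem* asks whether $\mathbb P^{\max}(F)\unrhd\lambda$. The *minimal reachability problem* is defined likewise, using $\mathbb P^{\min}$ and $\leq$ or $<$.

**Affine Clock Dependencies.** Every probability below is an affine function of the clocks with rational coefficients. This is a special case of the piecewise linear dependencies of [10]. That paper also imposes four conditions on a cdPTA:

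1. some edge can always be taken, possibly after a delay;
2. every invariant bounds every clock;
3. outcomes of positive probability satisfy the invariant of their target;
4. guards imply the invariant of their source.

In our automata every location has an edge, and *every guard equals the invariant of its source*. Hence conditions 1 and 4 hold automatically.

## 3 Undecidability of Maximal Reachability with Three Clocks

**Theorem 1.** *For cdPTAs with three clocks, or any larger number, no algorithm solves the maximal reachability problem. This holds for each of the comparisons $\geq$ and $>$, with threshold $\frac14$.*

*Proof.* A two-counter machine has instructions of the forms "increment a counter and jump", "if a counter is positive, decrement it and jump, otherwise jump elsewhere", and "halt". It is undecidable whether such a machine halts when started with both counters at 0 [9].

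**The machine.** We let the counters take turns. A machine $\mathcal M$ has an initial state $q_0$, a halting state $q_H$, and *rules* $(q,o,q')$, where $o$ is one of the partial functions on $\mathbb N$ in the following table.

| $o$ | inc | dec | zero | skip |
|---|---|---|---|---|
| defined for | all $c$ | $c>0$ | $c=0$ | all $c$ |
| $o(c)$ | $c+1$ | $c-1$ | $0$ | $c$ |
| $f_o(a)$ | $(1+a)/2$ | $2a-1$ | $-2a$ | $a$ |

When $o(c)$ is defined, the rule takes the configuration $(q,c,c')$ to $(q',c',o(c))$. No rule leaves $q_H$. Every other state has either one rule (inc or skip) or two rules (dec and zero), so exactly one rule applies. Any two-counter machine can be put in this form: record in the state which counter comes first, and insert a skip when the other one is needed. Let $N\in\mathbb N\cup\{\infty\}$ be the number of steps of the run of $\mathcal M$ from $(q_0,0,0)$, and put $3^{-\infty}=0$.

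We encode a counter value $c$ by $\langle c\rangle=1-2^{-c}\in[0,1]$. The affine maps $f_o$ in the table have slope at most 2 in absolute value, and satisfy

$$
f_o(\langle c\rangle)=\langle o(c)\rangle\ \text{ if $o(c)$ is defined},\qquad f_o(\langle c\rangle)\leq-1\ \text{ otherwise}. \tag{1}
$$

**The automaton.** Fix $h\in\{-\frac1{400},\frac1{400}\}$. For each ordering $\pi=(x,y,z)$ of the three clocks, there is a location $(q,\pi)$ for every state $q$, and a *test location* $(\rho,\pi)$ for every rule $\rho$. All of these have the invariant $x\leq3\wedge y\leq2\wedge z\leq1$. The initial location is $(q_0,\pi)$ for an arbitrary $\pi$. Two further locations, $\mathsf{goal}$ and $\mathsf{fail}$, bound all clocks by 3 and have only a self-loop that resets all clocks.

For each rule $\rho=(q,o,q')$ and each ordering $\pi=(x,y,z)$, put

$$
\varepsilon=\frac{z-f_o(x-y)}{10},
$$

and add the following two probabilistic edges.

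| Source | Target | Reset | Probability |
|---|---|---|---|
| $(q,\pi)$ | $(q',(y,z,x))$ | $x$ | $1/3$ |
| | $(\rho,\pi)$ | none | $(1+\varepsilon)/3$ |
| | $\mathsf{fail}$ | none | $(1-\varepsilon)/3$ |
| $(\rho,\pi)$ | $\mathsf{goal}$ | none | $(1-\varepsilon)/2$ |
| | $\mathsf{fail}$ | none | $(1+\varepsilon)/2$ |

Finally, $(q_H,\pi)$ has one edge, which leads to $\mathsf{goal}$ with probability $\frac14+h$ and to $\mathsf{fail}$ otherwise.

The invariant implies $|\varepsilon|\leq1$, so these are distributions. Every outcome satisfies the invariant of its target: for the first row, that invariant is $y\leq3\wedge z\leq2\wedge x\leq1$, and $x$ has been reset. Further clocks can be added without effect by bounding them by 3 and resetting them on every outcome.

We will show that

$$
\mathbb P^{\max}(\{\mathsf{goal}\})=\tfrac14+h\,3^{-N}. \tag{2}
$$

This proves the theorem. For $h<0$, the value is at least $\frac14$ exactly when $\mathcal M$ does not halt. For $h>0$, it exceeds $\frac14$ exactly when $\mathcal M$ halts.

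**The probability of reaching the goal.** A *round* consists of a delay in a location $(q,\pi)$ with $q\neq q_H$, followed by the edge of a rule. Write $t_k$ for the delay of round $k$, $\rho_k$ for its rule, and $f_k$ for the affine map of that rule. Put $t_{-1}=t_0=0$.

By induction, round $k$ starts with

$$
(x,y,z)=(t_{k-2}+t_{k-1},\ t_{k-1},\ 0)
$$

in the current ordering. Indeed, from this valuation the invariant allows exactly the delays $t_k\in[0,1]$, and resetting $x$ afterwards gives $(y,z,x)=(t_{k-1}+t_k,\,t_k,\,0)$. The edge of round $k$ is therefore taken with $\varepsilon=e_k/10$, where

$$
e_k=t_k-f_k(t_{k-2}).
$$

Waiting in the test location increases $z$ and leaves $x-y$ unchanged, so it can only lower the probability $(1-\varepsilon)/2$. Without such waiting, the round leads through its test to $\mathsf{goal}$ with probability $\frac{1+\varepsilon}3\cdot\frac{1-\varepsilon}2=\frac16\bigl(1-\frac{e_k^2}{100}\bigr)$.

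Call a sequence $(\rho_k,t_k)_{k=1}^m$ a *plan* if all $t_k$ lie in $[0,1]$ and the rules form a path from $q_0$ that ends in $q_H$ or is infinite ($m=\infty$). The path need not respect the counters. Following a plan, without waiting in tests, reaches $\mathsf{goal}$ with probability

$$
\sum_{k=1}^m\frac{3^{1-k}}{6}\Bigl(1-\frac{e_k^2}{100}\Bigr)+3^{-m}\Bigl(\frac14+h\Bigr)
=\frac14+h\,3^{-m}-\frac1{200}\sum_{k=1}^m3^{-k}e_k^2. \tag{3}
$$

Only one outcome of each round continues the simulation, and its probability is $\frac13$ whatever the strategy does. The choices of a strategy along these outcomes form a plan, which is random if the strategy randomises. The strategy reaches $\mathsf{goal}$ with probability at most the expectation of (3). Hence $\mathbb P^{\max}(\{\mathsf{goal}\})$ is the supremum of (3) over all plans.

**The best plan.** If a plan uses the rules of the run of $\mathcal M$, then $m=N$, and (3) is at most $\frac14+h3^{-N}$. Equality holds when each $t_k$ encodes the counter value produced in step $k$, because then every $e_k$ is 0 by (1).

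Any other plan first uses an inapplicable rule in some round $n\leq\min(m,N)$. Define the error-free values $s_{-1}=s_0=0$ and $s_k=f_k(s_{k-2})$ for $1\leq k\leq n$, and put $d_k=t_k-s_k$. By (1), the values $s_k$ with $k<n$ encode the counters of $\mathcal M$, and $s_n\leq-1$. Thus $d_n\geq1$.

On the other hand, $|d_k|\leq|e_k|+2|d_{k-2}|$. Hence $d_k^2\leq2e_k^2+8d_{k-2}^2$, and so

$$
3^{-k}d_k^2-3^{-(k-2)}d_{k-2}^2\ \leq\ 2\cdot3^{-k}e_k^2 .
$$

Summing over the positive indices $k=n,n-2,\dots$, and using $d_{-1}=d_0=0$, gives $3^{-n}\leq2\sum_{k=1}^m3^{-k}e_k^2$. The sum subtracted in (3) therefore costs at least $3^{-n}/400$. The gain $h(3^{-m}-3^{-N})$ is at most $3^{-n}/400$, because $m,N\geq n$. So (3) is again at most $\frac14+h3^{-N}$, which proves (2). ∎

*Example 1.* Suppose that the run of $\mathcal M$ begins with the operations inc, inc, inc, dec, dec, zero. The best plan begins with the delays $\frac12,\frac12,\frac34,0,\frac12,0$. The odd positions record one counter and the even positions record the other. Choosing dec in the sixth round would ask for the delay $-1$, and so force $e_6\geq1$. ∎

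*Remark 1.* Every strategy reaches exactly one of $\mathsf{goal}$ and $\mathsf{fail}$ with probability 1. Hence $\mathbb P^{\min}(\{\mathsf{fail}\})=\frac34-h3^{-N}$, and the minimal reachability problem is also undecidable with three clocks, for both $\leq$ and $<$.

## 4 Non-Strict Thresholds with Two Clocks

Two clocks remember only one earlier delay. We therefore name the counters $c_2$ and $c_3$, and store them together as $2^{-c_2}3^{-c_3}$. The result of a zero test is guessed, and a side branch verifies it by multiplying the stored number until it reaches 1. Encodings and verifications of this kind are standard for timed games [1,5,6]. The module of Section 3 can implement them because it needs no spare clock to stop time.

Let $\mathcal M$ be a two-counter machine in its ordinary form, with initial instruction $\ell_0$. Let $Q$ consist of the instructions of $\mathcal M$, a state $\mathsf{start}$, and a state $T_S$ for each non-empty $S\subseteq\{2,3\}$. A rule is now a tuple $(q,f,q',q'')$. It replaces the stored number $a$ by $f(a)$, and then continues in $q'$ or $q''$ at random. The rules are as follows.

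| $q$ | $f(a)$ | $q'$ | $q''$ |
|---|---|---|---|
| $\mathsf{start}$ | $1$ | $\ell_0$ | $\ell_0$ |
| increment of $c_p$, leading to $\ell'$ | $a/p$ | $\ell'$ | $\ell'$ |
| test of $c_p$: decrement branch, leading to $\ell'$ | $pa$ | $\ell'$ | $T_{\{2,3\}}$ |
| test of $c_p$: zero branch, leading to $\ell''$ | $a$ | $\ell''$ | $T_{\{2,3\}\setminus\{p\}}$ |
| halt | $2$ | halt | halt |
| $T_S$ (one rule for each $p\in S$) | $pa$ | $T_S$ | $T_S$ |
| $T_S$ | $2-a$ | $T_S$ | $T_S$ |

For each ordering $\pi=(x,y)$ of the two clocks, the cdPTA has locations $(q,\pi)$ and $(\rho,\pi)$ with invariant $x\leq2\wedge y\leq1$. It has $\mathsf{goal}$ and $\mathsf{fail}$ as before, and starts in a location $(\mathsf{start},\pi)$.

Every rule, including that of halt, contributes the two edges of Section 3, with two changes:

- We take $\varepsilon=(y-f(x-y))/10$.
- The outcome of probability $\frac13$ is split into two outcomes of probability $\frac16$. Both reset $x$, and they lead to $(q',(y,x))$ and $(q'',(y,x))$. They are merged if $q'=q''$.

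Again the invariant implies $|\varepsilon|\leq1$, and every outcome satisfies the invariant of its target.

**Proposition 1.** *In this cdPTA, $\mathbb P^{\max}(\{\mathsf{goal}\})\geq\frac14$ if and only if $\mathcal M$ does not halt. Hence the maximal reachability problem with comparison $\geq$ is undecidable for cdPTAs with two clocks.*

The proof is given in the appendix.

## 5 Conclusion

Storing counters as delays reduces the undecidability theorem for three-clock cdPTAs to one module and one estimate. The automata use only affine probabilities and non-strict upper bounds on clocks, and their guards add nothing to their invariants. With a branching version of the module, two clocks suffice for the comparison $\geq$. Our arguments do not settle the comparison $>$ for two clocks, nor the problem for unrestricted one-clock cdPTAs.

## A Proof of Proposition 1

For $q\in Q$ and $a\in[0,1]$, let $V(q,a)$ be the supremum of the probability of reaching $\mathsf{goal}$ from location $(q,(x,y))$ with $x=a$ and $y=0$. By symmetry it does not depend on the ordering of the clocks. In particular, $\mathbb P^{\max}(\{\mathsf{goal}\})=V(\mathsf{start},0)$.

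From this state a strategy chooses a delay $t\in[0,1]$ and a rule $(q,f,q',q'')$. As in Section 3, it is best not to wait in the test, which then contributes $\frac16\bigl(1-(t-f(a))^2/100\bigr)$. The continuing outcomes contribute, in the supremum, $\frac16V(q',t)+\frac16V(q'',t)$, because the choices after distinct outcomes can be made independently. Randomising the first choices only averages these quantities. Hence the *loss* $\Lambda=\frac14-V$ satisfies

$$
\Lambda(q,a)=\inf_{(q,f,q',q''),\ t\in[0,1]}\left[\frac{(t-f(a))^2}{600}+\frac{\Lambda(q',t)+\Lambda(q'',t)}{6}\right]. \tag{4}
$$

The function $\Lambda$ is bounded, and (4) gives $\inf\Lambda\geq\frac13\inf\Lambda$. Thus $\Lambda\geq0$.

Call $W\subseteq Q\times[0,1]$ *safe* if every $(q,a)\in W$ has a rule $(q,f,q',q'')$ such that $(q',f(a))$ and $(q'',f(a))$ both belong to $W$. We call such a rule a *witness*.

**Lemma 1.** *The set $Z=\{(q,a):\Lambda(q,a)=0\}$ is the largest safe set.*

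*Proof.* Let $W$ be safe and non-empty. Taking a witness and $t=f(a)$ in (4) gives $\sup_W\Lambda\leq\frac13\sup_W\Lambda$. Hence $W\subseteq Z$.

For each rule and each $t$, the bracket in (4) is a 1-Lipschitz function of $a\in[0,1]$. So each $\Lambda(q,\cdot)$, being an infimum of such functions, is continuous. The bracket is therefore continuous in $t$, and the infimum is attained. If $\Lambda(q,a)=0$, then a minimising rule and delay satisfy $t=f(a)$ and $\Lambda(q',t)=\Lambda(q'',t)=0$. Thus $Z$ is safe. ∎

Let $A_S$ be the set of reciprocals of the positive integers whose prime factors all lie in $S$. Note that $1\in A_S$.

**Lemma 2.** *For $a\in(0,1]$, we have $(T_S,a)\in Z$ if and only if $a\in A_S$.*

*Proof.* The set $\{T_S\}\times A_S$ is safe: use the rule $2-a$ when $a=1$, and otherwise multiply by a prime factor of $1/a$.

Conversely, follow witnesses in $Z$ from $(T_S,a)$. Each multiplication at least doubles the stored number, which must remain in $[0,1]$, so the rule $2-a$ is eventually used. That rule stays in $[0,1]$ only when the stored number is 1. Considering its first use, we see that $a$ times a product of primes from $S$ equals 1. ∎

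*Proof (of Proposition 1).* Since $\Lambda\geq0$, we must show that $(\mathsf{start},0)\in Z$ exactly when $\mathcal M$ does not halt. The *code* of a configuration $(\ell,c_2,c_3)$ is the pair $(\ell,2^{-c_2}3^{-c_3})$.

Consider the code $(\ell,a)$ of a configuration in which $\ell$ tests $c_p$. By unique factorisation, $pa\in A_{\{2,3\}}$ exactly when $c_p>0$, and $a\in A_{\{2,3\}\setminus\{p\}}$ exactly when $c_p=0$. So, by Lemma 2, a rule of $\ell$ has its side branch $(q'',f(a))$ in $Z$ exactly when it is the branch taken by $\mathcal M$.

If $\mathcal M$ does not halt, add to $Z$ the pair $(\mathsf{start},0)$ and the codes of all configurations of its run. The resulting set is safe, with the start rule and the rules taken by $\mathcal M$ as witnesses for the added pairs. By Lemma 1, $(\mathsf{start},0)\in Z$.

Conversely, if $(\mathsf{start},0)\in Z$, then $Z$ contains the initial code $(\ell_0,1)$. No code of a halting configuration lies in $Z$, because the only rule of halt produces $2\notin[0,1]$. At any other code in $Z$, the witness must be the rule taken by $\mathcal M$, so the code of the next configuration also lies in $Z$. By induction, $\mathcal M$ never halts. ∎
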